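# Combinatorial Reinforcement Learning with Self-Selecting Users

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial reinforcement learning with preference feedback, an agent offers an assortment and a user picks one item according to a multinomial logit (MNL) model. The reward and next state are assumed to depend on the assortment only through that item. Yet an MNL user picks an item because of a private taste shock, and the same shock should affect how much she enjoys it and whether she returns. We ask what learning costs when it does.

We let the rewards and transitions of a linear MDP depend on the unobserved shock of the chosen item in an arbitrary, unknown way. Item values then depend on the assortment, and existing algorithms can incur linear regret. We propose MNL-SCQ, whose regret has leading term $\tilde O((d+d^{\rm lin})\sqrt{HK})$. This is the minimax rate *without* self-selection. A polynomial-time implementation for $N$ items loses a factor $O(\sqrt{\log N})$. We also show that some logarithmic loss in $K$ is unavoidable, and that dependence on the shocks of unchosen items makes the regret exponential in the assortment size.

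## 1. Introduction

Lee and Oh (2025) gave the first regret guarantees for combinatorial reinforcement learning (RL) with preference feedback. Following Ie et al. (2019), they build on the decomposition

$$Q_h(s,A)=\sum_{a\in A}\mathcal P_h(a\mid s,A)\,\overline Q_h(s,a),\tag{1}$$

where $\mathcal P_h$ is an MNL model and the item value $\overline Q_h(s,a)$ does not depend on the assortment $A$. With $d$-dimensional utilities and a $d^{\rm lin}$-dimensional linear MDP, their algorithm MNL-VQL has leading regret $\tilde O((d+d^{\rm lin})\sqrt{HK})$ over $K$ episodes of length $H$.

Equation (1) sits uneasily with the usual justification of the MNL model, in which the user adds a random taste shock to each item and takes the best (McFadden, 1974). A viewer who picks a film out of twenty probably likes it more than one who picks it out of two. If liking the film affects her rating or her next visit, its value depends on what else was shown. Economists call this *self-selection* (Roy, 1951; Heckman, 1979). We ask:

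> *Is combinatorial RL still efficient when the hidden taste that drives the choice also drives the reward and the transition?*

There are three challenges. **(1)** The shock is never observed, and its effect is an arbitrary function. **(2)** A correction for selection must use estimated choice probabilities, so preference errors enter the covariates of the value regression. This threatens to multiply the two dimensions. **(3)** Optimal assortments may contain inferior items whose only role is to screen out lukewarm users. The monotonicity behind optimistic utilities is lost, and exact assortment optimization becomes NP-hard.

**Technical novelties.** For (1), the law of the chosen item's shock depends only on its choice probability, or *propensity*. Up to error $1/K$, these laws are mixtures of logarithmically many fixed laws. For (2), we use an exact identity: two MNL models are at most twice as far apart on the pair (choice, hidden shock) as on the choice alone, in squared Hellinger distance. The cumulative covariate error is therefore only $\tilde O(d)$, and a sandwich-covariance bonus absorbs it without an extra $\sqrt H$. For (3), we design an optimistic objective that a dynamic program can maximize.

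Our contributions are the following.

- We prove that MNL-SCQ has leading regret $\tilde O((d+d^{\rm lin})\sqrt{HK})$ under arbitrary dependence on the chosen item's shock (Theorem 5.1). Algorithms based on (1) can have linear regret in this model (Proposition 3.4).
- We prove that the rate is optimal up to logarithms, that self-selection can force an extra $\sqrt{\log K}$, and that the guarantee cannot extend to arbitrary dependence on all shocks (Theorem 5.2).

## 2. Related Work

**MNL bandits and combinatorial RL.** MNL bandits (Agrawal et al., 2019; Lee and Oh, 2024; Zhang et al., 2026) use item rewards that do not depend on the assortment. So do Ie et al. (2019) and Lee and Oh (2025), the closest earlier work. A recent model of exposure effects (arXiv:2612.33434) lets displayed and chosen items shift later utilities, a channel that operates through observed quantities. We know of no regret guarantee for assortment learning with outcomes that depend nonparametrically on the taste shock.

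**Self-selection.** Correcting for selection through the propensity is classical (Heckman, 1979; L.-F. Lee, 1983; Dahl, 2002), as are series estimators of the correction (Das et al., 2003). Lemma 3.3 is a standard fact of this kind. Cherapanamjeri et al. (2023) give finite-sample estimators for Gaussian linear self-selection models. These works study estimation from passively collected data.

**RL with linear function approximation.** Minimax rates for linear MDPs (Jin et al., 2020) are due to He et al. (2023) and Agarwal et al. (2023). We borrow monotone, rarely updated value estimates from the former, and the splitting of the regression target around $V^\star$ from both. Other borrowed tools are credited in Section 5.3.

## 3. Problem Setting

### 3.1 Combinatorial MDPs with Self-Selection

The state space $\mathcal S$ is countable. The items are $\mathcal I=\{a_0,a_1,\dots,a_N\}$, where $a_0$ is the outside option. The assortments are $\mathcal A=\{A\subseteq\mathcal I: a_0\in A,\ 2\le|A|\le M\}$.

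Episode $k$ starts at an arbitrary state $s_1^k$. At step $h$ the agent offers $A_h^k$, then observes the choice $a_h^k$, the reward $r_h^k\ge0$ and the next state $s_{h+1}^k$. From any state and step, the remaining rewards sum to at most 1. The regret is $\sum_k (V_1^\star-V_1^{\pi_k})(s_1^k)$, where $\pi_k$ is the policy in episode $k$.

**Assumption 3.1 (Random utility).** A known map $\phi$ into $\mathbb R^d$ satisfies $\|\phi(s,a)\|_2\le1$ and $\phi(s,a_0)=0$. At each step the user draws fresh i.i.d. standard Gumbel shocks $(\epsilon_a)_{a\in\mathcal I}$, hidden from the agent. She chooses the $a\in A$ that maximizes $\phi(s,a)^\top\theta_h^\star+\epsilon_a$, where $\theta_h^\star$ is unknown and $\|\theta_h^\star\|_2\le B$.

Her choice probability is thus $\mathcal P(a\mid s,A;\theta_h^\star)\propto\exp(\phi(s,a)^\top\theta_h^\star)$.

**Assumption 3.2 (Linear MDP with self-selection).** Given the past, the shocks and the chosen item $a$, the pair $(r,s')$ is drawn from an unknown kernel $\mathbb P_h(\cdot\mid s,a,\epsilon_a)$. A known map $\psi$ into $\mathbb R^{d^{\rm lin}}$ satisfies $\|\psi(s,a)\|_2\le1$. For every $h$ and $V:\mathcal S\to[0,1]$, there is a measurable $w_{h,V}$ with

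$$\mathbb E[r+V(s')\mid s,a,\epsilon_a]=\psi(s,a)^\top w_{h,V}(\epsilon_a),\qquad \|w_{h,V}(\cdot)\|_2\le2\sqrt{d^{\rm lin}}.$$

Each value of the shock may define a different linear MDP, and no continuity in the shock is required. The linear model of Lee and Oh (2025) is the case where $\mathbb P_h$ ignores the shock. With one-hot features, outcomes may depend arbitrarily on the state, the item and its realized utility.

We write $\kappa$ for the infimum of $\mathcal P(a\mid s,A;\theta_h^\star)\mathcal P(a_0\mid s,A;\theta_h^\star)$ over $h$, $s$ and two-element assortments $A=\{a_0,a\}$. It is at least $\exp(-B)/4$, and at least the constant $\kappa$ of Lee and Oh (2025).

### 3.2 The Bellman Equation

**Lemma 3.3.** *Let $p_a$ be the choice probabilities in $A$, let $a$ be the chosen item, and let $T=\exp(-\epsilon_a)$. Then $(a,T)$ has density $\exp(-t/p_a)$ on $A\times(0,\infty)$. In particular, given $a$, the variable $T$ is exponential with mean $p_a$.*

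*Proof.* The variables $T_b=\exp(-\epsilon_b)$ are independent standard exponentials. Item $a$ is chosen exactly when $T_b>T_ap_b/p_a$ for all other $b\in A$. The density is therefore $\exp(-t)\prod_{b\ne a}\exp(-tp_b/p_a)=\exp(-t/p_a)$. ∎

Define $\mathcal T_hV(s,a,p)=\mathbb E[r+V(s')]$, where $T$ is exponential with mean $p$ and $(r,s')\sim\mathbb P_h(\cdot\mid s,a,-\log T)$. Equation (1) becomes

$$Q_h^\star(s,A)=\sum_{a\in A}p_a\,\mathcal T_hV_{h+1}^\star(s,a,p_a).$$

### 3.3 Failure of Assortment-Independent Item Values

Call an algorithm *item-valued* if each assortment it offers maximizes $\sum_{a\in A}\widetilde{\mathcal P}(a\mid A)f(a)$, for some current MNL model $\widetilde{\mathcal P}$ and scores $f$ that do not depend on $A$.

**Proposition 3.4.** *Suppose an item-valued algorithm scores any item with a deterministic reward to within $1/40$ once that item has been chosen $n$ times. On an instance with $H=1$, $N=2$, $M=3$ and one-hot $\psi$, its expected regret is at least $(K-6n)/48$.*

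*Proof.* Let $\phi=0$. Item $a_0$ pays $3/4$ and $a_2$ pays $11/16$. Item $a_1$ pays 1 if its shock is above the median and 0 otherwise, so its mean reward at propensity $p$ is $1-2^{-1/p}$. The assortments $\{a_0,a_1\}$, $\{a_0,a_2\}$ and $\mathcal I$ have values $3/4$, $23/32$ and $37/48$.

Once $a_0$ and $a_2$ have each been chosen $n$ times, $f(a_2)<f(a_0)$. Then $a_1$ or $a_2$ scores strictly below the weighted average over $\mathcal I$, and removing it raises that average. So $\mathcal I$ is never offered again. It is offered at most $6n$ times in expectation, and every other offer loses at least $1/48$. ∎

With one-hot features, the scores of MNL-VQL are weighted means plus bonuses of order $\tilde O(n^{-1/2})$. The proposition therefore applies to it with polylogarithmic $n$.

## 4. Algorithm

We now describe MNL-SCQ (**S**election-**C**orrected **Q**-learning). Assume $K\ge2$, and let

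$$p_{\min}=\exp(-2B)/M,\quad I_1=\lfloor\log_2(1/p_{\min})\rfloor+1,\quad I_2=\lceil\log_2K\rceil,\quad D=I_1I_2\,d^{\rm lin}.$$

With $L=\log(20(1+B)d\,d^{\rm lin}HKM/\delta)$ and large absolute constants $c_1,c_2,c_3$, set

$$\alpha=c_1(1+B)\sqrt{dL},\qquad \beta=c_2(1+B)(d+D)L,\qquad \beta'=c_3(1+B)H(d+D)^3L^2,$$

$$\gamma=2+16B,\qquad \eta=\min\{\alpha\sqrt{\chi dLH/K},\,1/3\}.$$

The factor $\chi\ge1$ is specified in Step 4. Every estimate is kept separately for each $h$, and we drop this index when it is clear.

**Step 1. Online parameter estimation.** Start from $\theta^1=0$ and $G^1=4I$. Let $p_a^k=\mathcal P(a\mid s^k,A^k;\theta^k)$ and $g^k=\sum_{a}p_a^k\phi(s^k,a)-\phi(s^k,a^k)$. Update

$$G^{k+1}=G^k+g^k(g^k)^\top,\qquad \theta^{k+1}=\arg\min_{\|\theta\|_2\le B}\ \gamma\,\theta^\top g^k+\tfrac12\|\theta-\theta^k\|_{G^{k+1}}^2.\tag{2}$$

**Step 2. Propensity features.** For $p\in[p_{\min},1]$, let $i$ satisfy $2^{-i}<p\le2^{1-i}$, and put $q=2^{-i}/p$. Define $b(p)\in\mathbb R^{I_1I_2}$ by $b_{ij}(p)=q(1-q)^{j-1}$ for $1\le j\le I_2$, with all other entries zero. Let

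$$x(s,a,p)=\psi(s,a)\otimes b(p)\in\mathbb R^D,\qquad\text{so that }\|x\|_2\le1.$$

Let $\hat p_a^k$ be $p_a^k$ rounded up to the grid $\mathcal G=\{\exp(-i/K):i=0,1,\dots\}\cap[p_{\min},1]$. The covariate $x^k=x(s^k,a^k,\hat p^k_{a^k})$ is stored and never recomputed. Starting from $\Lambda^1=I$, update

$$\lambda^k=1/\max\{\|x^k\|_{(\Lambda^k)^{-1}},\,1/K\},\qquad\Lambda^{k+1}=\Lambda^k+\lambda^kx^k(x^k)^\top.\tag{3}$$

Also store the temporal-difference error $e_h^k=r_h^k+V_{h+1}^k(s_{h+1}^k)-V_h^k(s_h^k)$, where $V^k$ is the value estimate of Step 5.

**Step 3. Regression with a sandwich bonus.** The observed overestimation of returns is summarized by

$$R^k=\sqrt{2KL}+4\eta K+\max_{h,\ j\le k}\ \sum_{\tau<j}\Big(V_h^\tau(s_h^\tau)-\sum_{h'\ge h}r_{h'}^\tau\Big).$$

Writing $\Lambda=\Lambda^k$, compute

$$\hat\omega=\Lambda^{-1}\sum_{\tau<k}\lambda^\tau x^\tau\big(r_h^\tau+V_{h+1}^k(s_{h+1}^\tau)\big),\qquad\Sigma=\sum_{\tau<k}(\lambda^\tau e^\tau)^2x^\tau(x^\tau)^\top,$$

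$$\Xi_h^k=\beta\,\Lambda^{-1}\Sigma\Lambda^{-1}+\beta'(R^k+\beta')\Lambda^{-1}.$$

For $x=x(s,a,p)$, let $f_h^k(s,a,p)$ be $\hat\omega^\top x+\|x\|_{\Xi_h^k}+2/K$, clipped to $[0,2]$.

**Step 4. Optimistic $Q$-values.** Round the entries of $\frac34G^k$ to the nearest multiples of $1/d$ to get $\bar G$. Round those of $\theta^k$ toward zero, to multiples of $1/(4dK)$, to get $\bar\theta$. Then $\frac12G^k\preceq\bar G\preceq G^k$ and $\|\bar\theta-\theta^k\|_{G^k}\le1$.

A state $s$ is *explored* if $\alpha\|\phi(s,a)\|_{\bar G^{-1}}\le1/4$ for every item $a$. At such a state, let $\bar p$ be the distribution on $A$ proportional to the integers $\bar w_a=\lceil K\exp(B+\phi(s,a)^\top\bar\theta)\rceil$, and let

$$v(s,A)=\alpha^2\sum_{a\in A}\bar p_a\Big\|\phi(s,a)-\sum_{a'\in A}\bar p_{a'}\phi(s,a')\Big\|_{\bar G^{-1}}^2+K^{-2}.$$

Fix any function $\xi$ of $(s,A,\bar\theta,\bar G)$ with $v\le\xi\le\chi v$. The simplest choice is $\xi=v$ and $\chi=1$. With $\rho(p,u)=2(\sqrt p-\sqrt u)^2/(p+u)$, define

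$$Q_h^k(s,A)=\sum_{a\in A}\bar p_a\min_{u\in\mathcal G}\Big\{f_h^k(s,a,u)+\frac6\eta\rho(\bar p_a,u)\Big\}+\frac{24}\eta\,\xi(s,A).\tag{4}$$

The inner minimum lets a plan remain accurate while the online propensities continue to change.

**Step 5. Exploration policy.** At an explored state, offer a maximizer of (4), and set $V_h^k(s)=\min\{V_h^{k-1}(s),\max_AQ_h^k(s,A)\}$. At an unexplored state, offer $\{a_0,a\}$ for an item $a$ that violates the condition in Step 4, and set $V_h^k(s)=V_h^{k-1}(s)$.

> **Algorithm 1: MNL-SCQ**
>
> Set $V_h^0\equiv1$ for $h\le H$, and $V_{H+1}^k\equiv0$. For $k=1,\dots,K$:
>
> 1. Call $k$ a *planning episode* if $k=1$, or if some $\det G_h^k$ or $\det\Lambda_h^k$ exceeds twice its value at the last planning episode.
> 2. In a planning episode, run Steps 3–5 for $h=H,\dots,1$. Otherwise keep the previous $\Xi,f,\bar\theta,\bar G,Q,V$ and policy.
> 3. Play the episode, applying (2) and (3) after each step.

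**Remark 4.1 (Computation).** There is a choice of $\xi$ with $\chi=O(\log N)$ for which (4) can be maximized in polynomial time when $B=O(1)$. Exact planning without rounding is NP-hard. Both facts are proved in Appendix A.

## 5. Main Results

### 5.1 Regret Upper Bound

The notation $\tilde O$ hides factors polynomial in $1+B$ and $L$.

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, the regret of MNL-SCQ is*

$$\tilde O\Big(\sqrt\chi\,d\sqrt{HK}+d^{\rm lin}\sqrt{HK}+\frac{d^2H}\kappa+(d^{\rm lin})^2(d+d^{\rm lin})^3H^3\Big).$$

*One may take $\chi=1$ by enumerating assortments, or $\chi=O(\log N)$ with the implementation of Remark 4.1.*

**Discussion of Theorem 5.1.** The proof is in Appendix B. For $\chi=1$, the leading term equals that of Lee and Oh (2025), although the model now contains unknown functions of a hidden continuous variable. It is free of $1/\kappa$ and only logarithmic in $M$. Their lower-order terms are $d^2H^2/\kappa+(d^{\rm lin})^6H^5$. Ours are better in $H$ and $d^{\rm lin}$, and worse in $d$.

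### 5.2 Regret Lower Bounds

**Theorem 5.2.** *The following bounds hold for the worst-case expected regret of every algorithm.*

*(a) Let $H,M\ge2$, $d^{\rm lin}\ge5$, $B=1$ and $K\ge H\max\{d,d^{\rm lin}\}^2$, with $N$ unrestricted. The regret is $\Omega((d+d^{\rm lin})\sqrt{HK})$, even without self-selection.*

*(b) Let $H=d=B=1$ and $M=d^{\rm lin}=2$. For large $K$, there are items and features for which the minimax regret is $O(\sqrt K)$ without self-selection, but $\Omega(\sqrt{K\log K})$ with it.*

*(c) Suppose Assumption 3.2 is relaxed by replacing $\epsilon_a$ with the whole vector $(\epsilon_b)_{b\in\mathcal I}$. Let $H=d=1$, $d^{\rm lin}=2$, $n=\binom N{M-1}\ge2$ and $K\ge4^MMn$. The regret is at least $\frac1{32}\sqrt{nK/M}$.*

**Discussion of Theorem 5.2.** The proof is in Appendix C. Part (a) is the lower bound of Lee and Oh (2025), whose construction has $B$ of order $\log H$. We include a short proof with $B=1$ for completeness. Part (b) shows that the logarithmic growth of $D$ reflects a real cost. Part (c) shows that unrestricted selection can make the assortments behave like unrelated bandit arms, even in constant dimension.

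### 5.3 Technical Comparisons to Related Work

**Comparison to Lee and Oh (2025).** Their preference estimate never enters the covariates of the value regression. Ours enters every covariate. Bounding each error by a confidence width would give a total squared error of $\tilde O(d^2)$ and a regret term $d\sqrt{d^{\rm lin}HK}$. Lemmas B.2 and B.4 reduce this total to $\tilde O(d)$, and Lemmas B.6 and B.8 turn it into an additive regret bound.

**Borrowed tools.** Step 1 is the online Newton step (Hazan et al., 2007), analysed through stochastic exp-concavity (Wintenberger, 2021). Step 2 uses uniformization (Jensen, 1953). The weights (3) adapt the uncertainty weights of He et al. (2022) and Zhao et al. (2023). The sandwich matrix is due to White (1980). Lemma B.7 adapts the quasi-optimism argument of H. Lee and Oh (2025).

## 6. Conclusion

In linear MDPs, arbitrary dependence on the chosen item's hidden shock changes the leading minimax regret by at most logarithmic factors. Arbitrary dependence on all shocks has an exponential cost. We leave open the exact power of the logarithm, whether polynomial time requires the factor $\sqrt{\log N}$, and the extension to general function classes.

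## Appendix A. Efficient Combinatorial Optimization

**Choice of $\xi$.** Fix an explored state and put $y_a=\alpha\bar G^{-1/2}\phi(s,a)$. The deterministic Johnson–Lindenstrauss lemma (Engebretsen et al., 2002) computes in polynomial time points $y_a'\in\mathbb R^m$, with $m=O(\log N)$, such that

$$\|y_a-y_b\|_2\le\|y_a'-y_b'\|_2\le2\|y_a-y_b\|_2\quad\text{for all }a,b.$$

Translate so that $y'_{a_0}=0$, and round the coordinates to multiples of $1/(mK)$ to get $y_a''$.

Write $\operatorname{Var}(y)=\frac12\sum_{a,b}\bar p_a\bar p_b\|y_a-y_b\|_2^2$, so that $v=\operatorname{Var}(y)+K^{-2}$. We have $\operatorname{Var}(y)\le2\operatorname{Var}(y'')+2K^{-2}$ and $\operatorname{Var}(y'')\le8\operatorname{Var}(y)+2K^{-2}$. Hence

$$\xi=2m\max_{j\le m}\operatorname{Var}(y''_{\cdot j})+3K^{-2}\quad\text{satisfies}\quad v\le\xi\le16m\,v.$$

**Dynamic program.** Enumerate the coordinate $j$, the total weight $W=\sum_{a\in A}\bar w_a$, and the sum $\sum_{a\in A}\bar w_ay''_{aj}$. The integer $W$ is at most $M\lceil K\exp(2B)\rceil$. The last sum is a multiple of $1/(mK)$ in $[-W,W]$.

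Given these three quantities, (4) with the maximum in $\xi$ replaced by its $j$th term is a constant plus a sum of known item scores. A knapsack dynamic program over the items maximizes it, tracking the cardinality and the two partial sums. Taking the best result maximizes (4). Guessing such sums is a standard device in assortment optimization (Désir et al., 2022). The algorithm evaluates its value functions only at observed states, so it uses polynomially many arithmetic operations.

**Hardness of exact planning.** Let $H=1$, let every real item pay $1/4$, and let $a_0$ pay $\exp(-cT)$. By Lemma 3.3, an assortment of total MNL weight $W$ has value $\frac14+\frac1{W+c}-\frac1{4W}$. This is uniquely maximized at $W=c$. Exact planning with rational weights therefore solves Subset Sum.

## Appendix B. Proof of Theorem 5.1

### B.1 Notation and Preliminaries

The letter $C$ denotes absolute constants that do not depend on $c_1,c_2,c_3$. We write $\mathbb E_h^k$ for expectation given the observed history up to the offer $A_h^k$, and $p^\star$ for true choice probabilities. For nonnegative measures, let $\operatorname{Hel}^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$.

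We use two standard consequences of Freedman's (1975) inequality. Let $Z_1,\dots,Z_n$ be adapted, with $|Z_i|\le c$. Let $\mathbb E_i$ condition on the past, and let $\ell\ge\log(2n/\delta')$. Each statement holds for all prefixes simultaneously with probability at least $1-\delta'$.

- **(F1)** $|\sum(Z_i-\mathbb E_iZ_i)|\le C\big(\sqrt{\ell\sum\mathbb E_iZ_i^2}+c\ell\big)$.
- **(F2)** If $Z_i\ge0$, each of $\sum Z_i$ and $\sum\mathbb E_iZ_i$ is at most twice the other plus $Cc\ell$.

Counting a union bound over a net as one statement, we use fewer than $20H$ concentration statements. Each has failure probability at most $\delta/(20H)$, and we work on their intersection. One of them is the Azuma–Hoeffding bound

$$\sum_{\tau<k}\Big(\sum_{h'\ge h}r_{h'}^\tau-V_h^{\pi_\tau}(s_h^\tau)\Big)\le\sqrt{2KL}\quad\text{for all }k.\tag{5}$$

There are at most $CH(d+D)L$ planning episodes. If $\bar k\le k$ is the latest one, the determinant rule gives

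$$G^k\preceq2G^{\bar k}\preceq4\bar G,\qquad\Lambda^k\preceq2\Lambda^{\bar k},\qquad\Lambda^{k+1}\preceq4\Lambda^{\bar k}.\tag{6}$$

The last inequality uses $\lambda^k\|x^k\|^2_{(\Lambda^k)^{-1}}\le1$.

The quantity $1/\lambda^k$ equals either $1/K$ or $\lambda^k\|x^k\|^2_{(\Lambda^k)^{-1}}$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011) therefore gives

$$\sum_k\|g^k\|_{(G^k)^{-1}}^2\le CdL,\qquad\sum_k1/\lambda^k\le CDL.\tag{7}$$

**Lemma B.1 (Change of measure).** *If $\mu,\nu$ are probability measures and $|Y-c|\le2$, then*

$$|\mathbb E_\nu Y-\mathbb E_\mu Y|\le2\sqrt{\mathbb E_\mu(Y-c)^2}\,\operatorname{Hel}(\mu,\nu)+2\operatorname{Hel}^2(\mu,\nu).$$

*Proof.* For densities, $\nu-\mu=2\sqrt\mu(\sqrt\nu-\sqrt\mu)+(\sqrt\nu-\sqrt\mu)^2$. Integrate against $Y-c$ and apply Cauchy–Schwarz. ∎

### B.2 Properties of the Hidden Shock

Direct integration shows that $\rho(p,u)$ is the squared Hellinger distance between exponential laws with means $p$ and $u$. For positive vectors $q,u$,

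$$\sum_aq_a\rho(q_a,u_a)\le2\operatorname{Hel}^2(q,u).\tag{8}$$

Fix $(h,s,A)$. Let $\nu_{q,u}$ be the law of $(a,T,r,s')$ when $a\sim q$, $T$ is exponential with mean $u_a$, and $(r,s')\sim\mathbb P_h(\cdot\mid s,a,-\log T)$. By Lemma 3.3, the true law is $\nu^\star=\nu_{p^\star,p^\star}$.

**Lemma B.2.** *For positive probability vectors $p,q$ and any positive vector $u$,*

$$\operatorname{Hel}^2(\nu_{q,q},\nu_{p,p})=\sum_a\frac{(p_a-q_a)^2}{p_a+q_a}\le2\operatorname{Hel}^2(q,p),$$

$$\operatorname{Hel}^2(\nu_{q,u},\nu^\star)\le2\sum_aq_a\rho(q_a,u_a)+4\operatorname{Hel}^2(q,p^\star).$$

*Proof.* The kernel generating $(r,s')$ is common to all these laws, so only $(a,T)$ matters. We have

$$\int_0^\infty\Big(\exp\big(-\tfrac t{2p_a}\big)-\exp\big(-\tfrac t{2q_a}\big)\Big)^2dt=p_a+q_a-\frac{4p_aq_a}{p_a+q_a}=\frac{(p_a-q_a)^2}{p_a+q_a}.$$

The first inequality follows from $(\sqrt{p_a}+\sqrt{q_a})^2\le2(p_a+q_a)$. For the second, apply the triangle inequality through $\nu_{q,q}$, and note that $\operatorname{Hel}^2(\nu_{q,u},\nu_{q,q})=\sum_aq_a\rho(q_a,u_a)$. ∎

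**Lemma B.3 (Linearization).** *For every $h$ and $V:\mathcal S\to[0,1]$, there is $\omega_V$ with $\|\omega_V\|_2\le2\sqrt D$ such that $|\mathcal T_hV(s,a,p)-\omega_V^\top x(s,a,p)|\le2/K$ for all $s$, $a$ and $p\in[p_{\min},1]$.*

*Proof.* Take $i$ and $q\ge1/2$ as in Step 2. An exponential variable with mean $p$ is the sum of a geometric($q$) number of independent exponentials with mean $2^{-i}$. Let $T_{ij}$ be the sum of $j$ of them, and put $\omega_{ij}=\mathbb E\,w_{h,V}(-\log T_{ij})$. Then

$$\mathcal T_hV(s,a,p)=\sum_{j\ge1}q(1-q)^{j-1}\psi(s,a)^\top\omega_{ij}.$$

Each inner product lies in $[0,2]$, so the terms with $j>I_2$ contribute at most $2/K$. Stack the remaining $\omega_{ij}$ to form $\omega_V$. ∎

### B.3 Bounds for the MNL Preference Model

Fix $h$. Let $p^{\star k}$ be the true choice distribution at $(s^k,A^k)$, and let $\rho^k=\rho(p^{\star k}_{a^k},\hat p^k_{a^k})$.

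**Lemma B.4.** *For large $c_1$, we have $\|\theta^k-\theta^\star\|_{G^k}\le\alpha-1$ for all $k$. Moreover, $\sum_k\operatorname{Hel}^2(\hat p^k,p^{\star k})$ and $\sum_k\rho^k$ are both at most $C(1+B)dL$.*

*Proof.* Let $X_k=(\theta^k-\theta^\star)^\top g^k$, so $|X_k|\le4B$, and let $Z_k=X_k^2-2\gamma X_k$. Projection is nonexpansive, so

$$\|\theta^{k+1}-\theta^\star\|_{G^{k+1}}^2\le\|\theta^k-\theta^\star\|_{G^k}^2+Z_k+\gamma^2\|g^k\|_{(G^{k+1})^{-1}}^2.\tag{9}$$

Put $l_a=\log(p_a^{\star k}/p_a^k)\in[-4B,4B]$. Then $X_k=l_{a^k}-\sum_ap_a^kl_a$, and its conditional mean is

$$J_k=\sum_a(p_a^{\star k}-p_a^k)l_a=\sum_ap_a^{\star k}(1-\exp(-l_a))\,l_a\ge\frac{\sum_ap_a^{\star k}l_a^2}{1+4B}.$$

Hence $\mathbb E_h^kX_k^2\le\sum_ap_a^{\star k}l_a^2+J_k^2\le(1+8B)J_k=\gamma J_k/2$. It follows that $\mathbb E_h^kZ_k\le-\frac32\gamma J_k$, that $\mathbb E_h^kZ_k^2\le5\gamma^3J_k$, and that $|Z_k|\le3\gamma^2$.

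By (F1) and AM–GM, $\sum Z_k\le-\gamma\sum J_k+C\gamma^2L$ on every prefix. Summing (9) and using (7),

$$\|\theta^k-\theta^\star\|_{G^k}^2+\gamma\sum_{\tau<k}J_\tau\le C\gamma^2dL.$$

This gives the first claim. Since $J_k$ is the symmetrized KL divergence, $J_k\ge\operatorname{Hel}^2(p^k,p^{\star k})$. Rounding costs $\operatorname{Hel}^2(\hat p^k,p^k)\le K^{-2}$, which gives the bound on the first sum. Finally, $\mathbb E_h^k\rho^k\le2\operatorname{Hel}^2(\hat p^k,p^{\star k})$ by (8), and (F2) bounds the second sum. ∎

**Lemma B.5.** *At an explored state, every $A$ satisfies $\operatorname{Hel}^2(\bar p,p^\star)\le2v(s,A)$ and $\bar p_a\le3p_a^\star$. For each $h$, the sum of $v(s^k,A^k)$ over visits to explored states is at most $C\alpha^2dL$. There are at most $C\alpha^2dL/\kappa$ visits to unexplored states.*

*Proof.* Lemma B.4 gives $\|\bar\theta-\theta^\star\|_{\bar G}\le\alpha$. Write $p_a^\star\propto\bar p_a\exp(t_a)$ with $\sum_a\bar p_at_a=0$. Up to a common constant, $t_a$ is $\phi(s,a)^\top(\theta^\star-\bar\theta)$ minus a rounding error in $[0,1/K]$. At an explored state, the $t_a$ therefore lie in an interval of length 1. This gives $\bar p_a\le3p_a^\star$ and

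$$\operatorname{Hel}^2(\bar p,p^\star)\le\operatorname{KL}(\bar p\|p^\star)=\log\sum_a\bar p_a\exp(t_a)\le\sum_a\bar p_at_a^2\le2v(s,A).$$

Let $m_k=\mathbb E_h^k\|g^k\|_{(G^k)^{-1}}^2$. By (7) and (F2), $\sum_km_k\le CdL$.

A variance is at most the second moment about any point. Centering at $\sum_ap_a^k\phi(s^k,a)$ and using (6) gives $v(s^k,A^k)\le12\alpha^2m_k+K^{-2}$ at explored states.

At an unexplored state, one of the two possible choices makes $g^k$ a multiple of $\phi(s^k,a)$ with coefficient at least $1/2$ in absolute value. That choice has probability at least $\kappa$, so $m_k\ge\kappa/(256\alpha^2)$. Summing over $k$ proves the last two claims. ∎

### B.4 Confidence Intervals and Optimism

**Lemma B.6.** *Let $c_2$, and then $c_3$, be large enough. If $k$ is a planning episode and $V_{h+1}^k\ge V_{h+1}^\star-2\eta$, then for all $s$, $a$ and $p\in\mathcal G$,*

$$0\le f_h^k(s,a,p)-\mathcal T_hV_{h+1}^k(s,a,p)\le2\min\{1,\|x(s,a,p)\|_{\Xi_h^k}\}+4/K.$$

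*Proof.* *Noise and covariate error.* Condition on the observed history up to and including the choice $a^\tau$. Then $(r^\tau,s_{h+1}^\tau)$ has the law $\mu_\tau$ induced by the true propensity. Let $\hat\mu_\tau$ be the law induced by $\hat p^\tau_{a^\tau}$. By data processing, $\operatorname{Hel}^2(\mu_\tau,\hat\mu_\tau)\le\rho^\tau$.

Fix a function $Y(r,s')$, with observed values $Y_\tau$. Let $t_\tau\in[-1,1]$ and $o_\tau$ be determined by the same history, with $|Y-o_\tau|\le2$. Put $\Omega=\sum_{\tau<k}t_\tau^2\,\mathbb E_{\mu_\tau}(Y-o_\tau)^2$. We have three bounds:

- By (F1), $|\sum t_\tau(Y_\tau-\mathbb E_{\mu_\tau}Y)|\le C(\sqrt{\ell\Omega}+\ell)$.
- By Lemma B.1 and Cauchy–Schwarz, $|\sum t_\tau(\mathbb E_{\mu_\tau}Y-\mathbb E_{\hat\mu_\tau}Y)|\le2\sqrt{\Omega\sum\rho^\tau}+2\sum\rho^\tau$.
- By (F2), $\Omega\le2\sum t_\tau^2(Y_\tau-o_\tau)^2+C\ell$.

For $\ell\ge(1+B)dL$, Lemma B.4 then yields

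$$\Big|\sum_{\tau<k}t_\tau(Y_\tau-\mathbb E_{\hat\mu_\tau}Y)\Big|\le C\sqrt{\ell\sum_{\tau<k}t_\tau^2(Y_\tau-o_\tau)^2}+C\ell.\tag{10}$$

*Uniformity.* Take $t_\tau=\lambda^\tau z^\top x^\tau$, clipped to $[-1,1]$, with $z$ in a $K^{-2}$-net of the unit ball of $\mathbb R^D$. We apply (10) in two ways.

First, take $Y=r+V_{h+1}^\star(s')$ and $o_\tau=V_h^\tau(s_h^\tau)$. The union bound allows $\ell=\ell_1:=C(1+B)(d+D)L$.

Second, take $Y=(V-V_{h+1}^\star)(s')$ and $o_\tau=0$, with $V$ in a sup-norm $1/K$-net of the value functions the algorithm can produce. Such a function is a minimum of at most $CH(d+D)L$ components. Each component is determined by $(\bar\theta,\bar G)$, which has at most $\exp(Cd^2L)$ possible values, and by $(\hat\omega,\Xi)$, whose norms are at most $c_3^2\exp(CL)$ when $c_3\ge c_2$. Changing the latter pair to $(\hat\omega',\Xi')$ changes the component by at most $\|\hat\omega-\hat\omega'\|_2+\|\Xi-\Xi'\|^{1/2}$. So the union bound allows

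$$\ell=\ell_2:=\ell_1+C(1+\log c_3)H(d+D)^3L^2.$$

Passing from the nets to all $z$ and $V$ changes each sum in (10) by at most $C$.

*Conclusion.* Let $V=V_{h+1}^k$, and suppress the step index. For $\tau<k$ we have $V^\tau\ge V\ge V^\star-2\eta$. So both $(V^\tau-V^\star)^2$ and $(V-V^\star)^2$ are at most $V^\tau-V^\star+4\eta$. By (5), the sum of this last quantity over the states $s_{h+1}^\tau$ is at most $R^k$.

In the first application, $(Y_\tau-o_\tau)^2\le2(e^\tau)^2+2(V^\tau-V^\star)^2(s_{h+1}^\tau)$. Add the two applications and use Lemma B.3. With $y^\tau=r^\tau+V(s_{h+1}^\tau)$,

$$\Big|\sum_{\tau<k}t_\tau(y^\tau-\omega_V^\top x^\tau)\Big|\le C\Big(\sqrt{\ell_1\sum_{\tau<k}t_\tau^2(e^\tau)^2}+\sqrt{\ell_2R^k}+\ell_2\Big).$$

For $x\ne0$, choose $z=\Lambda^{-1}x/\|x\|_{\Lambda^{-1}}$, which lies in the unit ball. No clipping occurs, because $\lambda^\tau|z^\top x^\tau|\le\lambda^\tau\|x^\tau\|_{(\Lambda^\tau)^{-1}}\le1$. Thus $\sum t_\tau^2(e^\tau)^2=z^\top\Sigma z$, and

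$$(\hat\omega-\omega_V)^\top x=\|x\|_{\Lambda^{-1}}\Big(\sum_{\tau<k}t_\tau(y^\tau-\omega_V^\top x^\tau)-z^\top\omega_V\Big).$$

We have $|z^\top\omega_V|\le2\sqrt D$. Large $c_2$ and $c_3$ ensure $\beta\ge C\ell_1$ and $\beta'\ge C\ell_2$, so $|(\hat\omega-\omega_V)^\top x|\le\|x\|_{\Xi_h^k}$. The claim follows from Lemma B.3 and $\mathcal T_hV\in[0,2]$. ∎

**Lemma B.7 (Approximate optimism).** *Let $\Phi(y)=y-\eta(3y-y^2)$. For all $k$ and $h$, we have $V_h^k\ge\Phi(V_h^\star)\ge V_h^\star-2\eta$. Consequently, the conclusion of Lemma B.6 holds in every episode.*

*Proof.* On $[0,1]$ we have $0\le\Phi'\le1-\eta$ and $y-2\eta\le\Phi(y)\le y$. We use induction on $k$ and backward induction on $h$. It suffices to prove $Q_h^k(s,A^\star)\ge\Phi(V_h^\star(s))$ when $k$ is a planning episode, $s$ is explored and $A^\star$ is optimal at $s$.

Let $u_a$ attain the minima in (4). Put $Y=r+\Phi(V_{h+1}^\star(s'))$ and $\mathfrak h=\operatorname{Hel}(\nu_{\bar p,u},\nu^\star)$. The induction hypothesis and Lemmas B.6, B.2 and B.5 give

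$$Q_h^k(s,A^\star)\ge\mathbb E_{\nu_{\bar p,u}}Y+3\mathfrak h^2/\eta.\tag{11}$$

Under $\nu^\star$, let $\bar r$ be the mean reward, and let $\bar y$ and $\varsigma^2$ be the mean and variance of $V_{h+1}^\star(s')$. Since $V_h^\star(s)=\bar r+\bar y$ and $\Phi'\le1-\eta$,

$$\mathbb E_{\nu^\star}Y=\bar r+\Phi(\bar y)+\eta\varsigma^2\ge\Phi(V_h^\star(s))+\eta(\bar r+\varsigma^2).$$

Also $\sigma^2:=\mathbb E_{\nu^\star}(Y-\Phi(\bar y))^2\le2(\bar r+\varsigma^2)$. By Lemma B.1,

$$\mathbb E_{\nu_{\bar p,u}}Y\ge\Phi(V_h^\star(s))+\tfrac\eta2\sigma^2-2\sigma\mathfrak h-2\mathfrak h^2\ge\Phi(V_h^\star(s))-3\mathfrak h^2/\eta.$$

Combining this with (11) completes the induction. ∎

### B.5 Bound on the Bonuses

Let $R=R^{K+1}$.

**Lemma B.8.** *For each $h$,*

$$\sum_k\|x^k\|_{\Xi_h^k}\le C\sqrt{\beta DL\sum_k(e^k)^2}+CDL\sqrt{\beta'(R+\beta')}.$$

*Proof.* Let $k_1<\dots<k_n$ be the planning episodes, and let $k_{n+1}=K+1$. Write $\Lambda_i,\Sigma_i$ for the matrices at $k_i$, and $i(k)$ for the index in force at episode $k$.

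For $1\le t\le4$ we have $t-1\le4(1-1/t)$. Apply this to the eigenvalues of $\Lambda_i^{-1/2}\Lambda_{i+1}\Lambda_i^{-1/2}$, using (6), to get

$$\Lambda_i^{-1}(\Lambda_{i+1}-\Lambda_i)\Lambda_i^{-1}\preceq4(\Lambda_i^{-1}-\Lambda_{i+1}^{-1}).$$

Let $b_k=\|\Lambda_{i(k)}^{-1}x^k\|_{\Sigma_{i(k)}}$. Expanding $\Sigma_i$ and telescoping in $i$ gives

$$\sum_k\lambda^kb_k^2\le4\sum_i\operatorname{tr}\big(\Sigma_i(\Lambda_i^{-1}-\Lambda_{i+1}^{-1})\big)\le4\sum_\tau(\lambda^\tau e^\tau)^2\|x^\tau\|_{(\Lambda^\tau)^{-1}}^2\le4\sum_\tau(e^\tau)^2.$$

By Cauchy–Schwarz and (7), $\sum_kb_k\le C\sqrt{DL\sum_k(e^k)^2}$. For the other part of $\Xi_h^k$, (6) and (7) give $\sum_k\|x^k\|_{\Lambda_{i(k)}^{-1}}\le\sqrt2\sum_k1/\lambda^k\le CDL$. Since $R^k\le R$, the lemma follows. ∎

### B.6 Proof of the Theorem

We may assume that $\eta$ is below any prescribed small absolute constant. Otherwise $K\le C\alpha\sqrt{\chi dLHK}$, and the theorem is trivial. Thus $\eta K=\alpha\sqrt{\chi dLHK}\ge\sqrt{HKL}$.

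Let $\Gamma_h^k=\max\{0,-\mathbb E_h^ke_h^k\}$ and $\Gamma=\sum_{k,h}\Gamma_h^k$.

**Regret decomposition.** By Lemma B.7 and (5), the regret is at most $R$. Since $V_h^k(s_h^k)-\sum_{h'\ge h}r_{h'}^k=-\sum_{h'\ge h}e_{h'}^k$, Azuma–Hoeffding gives

$$R\le\Gamma+C\eta K.\tag{12}$$

**Total variance.** Write $V=V_h^k(s_h^k)$ and $V'=V_{h+1}^k(s_{h+1}^k)$. Since $r,V\in[0,1]$,

$$(e_h^k)^2\le2r+2(V'-V)^2\le6r+2(V'^2-V^2)-4Ve_h^k.$$

The middle terms telescope to a nonpositive number in each episode. Azuma–Hoeffding bounds the sum of the last terms by $4\Gamma+C\sqrt{HKL}$. Together with (F2), this gives

$$\sum_{k,h}(e_h^k)^2+\sum_{k,h}\mathbb E_h^k(e_h^k)^2\le C(K+\Gamma).\tag{13}$$

**One step.** At an unexplored state, $\Gamma_h^k\le1$. At an explored state, put $\zeta_h^k=\xi(s_h^k,A_h^k)+\operatorname{Hel}^2(\hat p^k,p^{\star k})$. By (8) and Lemmas B.5 and B.2,

$$\sum_a\bar p_a\rho(\bar p_a,\hat p_a^k)\le8\zeta_h^k,\qquad\operatorname{Hel}^2(\nu_{\bar p,\hat p^k},\nu^\star)\le24\zeta_h^k.$$

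Use $V_h^k(s_h^k)\le Q_h^k(s_h^k,A_h^k)$, and take $u=\hat p_a^k$ in (4). Lemma B.6 and $\bar p_a\le3p_a^\star$ give

$$V_h^k(s_h^k)\le\mathbb E_{\nu_{\bar p,\hat p^k}}[r+V_{h+1}^k(s')]+6\,\mathbb E_h^k\min\{1,\|x_h^k\|_{\Xi_h^k}\}+\frac4K+\frac{C\zeta_h^k}\eta.$$

Change the measure to $\nu^\star$ by Lemma B.1 with $c=V_h^k(s_h^k)$, and apply AM–GM:

$$\Gamma_h^k\le\eta\,\mathbb E_h^k(e_h^k)^2+6\,\mathbb E_h^k\min\{1,\|x_h^k\|_{\Xi_h^k}\}+\frac4K+\frac{C\zeta_h^k}\eta.$$

**Summation.** Lemmas B.4 and B.5 give $\sum\zeta_h^k\le C\chi\alpha^2dLH=C\eta^2K$, where the sum is over visits to explored states. Apply (F2) to the bonuses, then Lemma B.8, Cauchy–Schwarz over $h$, and (13):

$$\Gamma\le C\Big(\eta(K+\Gamma)+\sqrt{\beta DLH(K+\Gamma)}+HDL\sqrt{\beta'(R+\beta')}+\frac{H\alpha^2dL}\kappa\Big).$$

Substitute (12). Since $\eta$ is small, AM–GM absorbs every occurrence of $\Gamma$ on the right. We obtain

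$$\mathrm{Regret}\le R\le C\Big(\alpha\sqrt{\chi dLHK}+\sqrt{\beta DLHK}+\beta'(HDL)^2+\frac{H\alpha^2dL}\kappa\Big).$$

Finally, $D=\tilde O(d^{\rm lin})$ and $\sqrt{D(d+D)}\le d+D$. ∎

## Appendix C. Proof of Theorem 5.2

**Proof of (a).** There are three states: *wait*, *decide* and *end*. Episodes start at *wait*, which moves to *decide* with probability $1/H$ at each step. The state *decide* moves to the absorbing state *end*. For $2\le h\le H$, the probability of being at *decide* lies in $[1/(3H),1/H]$.

Rewards and utilities vanish outside *decide*. There, the outside option pays 1. The real items are the vectors $a\in\{\pm1\}^m$, and step $h$ has a hidden vector $\sigma\in\{\pm1\}^m$. Let $\Delta=c\sqrt{H/K}$ for a small constant $c$, so that $m\Delta\le1/8$ in both families below. Three coordinates of $\psi$ encode *wait*, *end* and (*decide*, $a_0$).

- *Unknown rewards.* Take $m=d^{\rm lin}-4$ and $\phi=0$. Item $a$ has remaining features $(1,a/\sqrt m)/\sqrt2$, and a Bernoulli reward with mean $\frac12+\Delta\sigma^\top a$.
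- *Unknown preferences.* Take $m=d$, $\phi=a/\sqrt d$ and $\theta_h^\star=-\Delta\sqrt d\,\sigma$. All real items pay 0 and share a fourth coordinate of $\psi$.

Both families satisfy Assumptions 3.1 and 3.2. Suppose $t\ge1$ real items with mean $\bar a$ are offered. In the first family the value is $1-\frac t{t+1}(\frac12-\Delta\sigma^\top\bar a)$. In the second, Jensen's inequality bounds it by $1/(1+\exp(-\Delta\sigma^\top\bar a))$. In both, the loss against $\{a_0,\sigma\}$ is at least $\frac\Delta5\sum_i(1-\sigma_i\bar a_i)$.

Flipping one sign at step $h$ changes the law of a visit by at most $C\Delta^2$ in KL divergence. It changes the law of the whole history by at most $C\Delta^2K/H\le1/8$. Within an episode, the observations before *decide* do not depend on the signs. By Pinsker's inequality, $1-\sigma_i\bar a_i$ therefore has mean at least $3/4$ given a visit, when the signs are uniformly random. Summing over episodes, steps and coordinates gives regret $\Omega(Km\Delta)=\Omega(m\sqrt{HK})$. Choose the family with the larger $m$. ∎

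**A standard reduction.** Parts (b) and (c) use the argument of Auer et al. (2002). Suppose all assortments have equal value in a null instance. Suppose each of $n\ge2$ alternatives changes the observation law of one distinct assortment and raises its value by $g$. Assume the KL divergence from the null is at most $n/(8K)$ per offer of that assortment.

By the chain rule, Pinsker's inequality and concavity, the special assortment is offered at most $K/n+K/4$ times in expectation, on average over the alternatives. Some alternative therefore has regret at least $gK/4$.

In both parts there is one state, and $\psi$ is the one-hot encoding of whether $a=a_0$. In the null instance every reward is Bernoulli$(1/2)$.

**Proof of (b).** Take $n=\lfloor\frac1{16}\log K\rfloor$ items, with $\phi(a_i)=-\log(1+i/n)$.

Without self-selection, the value of $\{a_0,a_i\}$ is monotone in $i$ for every $\theta^\star$. Only $i=1$ and $i=n$ matter, and a two-armed bandit algorithm has regret $O(\sqrt K)$ (Audibert and Bubeck, 2009).

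With self-selection, let $\theta^\star=1$. Item $a_i$ then has propensity $1/z_i$, where $z_i=2+i/n$. Let $\Delta=\frac1{20}\sqrt{n/K}$. For each $l\le n$, expand in partial fractions

$$F_l(z)=\Delta\prod_{i\ne l}\frac{z-z_i}{z_l-z_i}\prod_{j=1}^n\frac{z_l+j/n}{z+j/n}=\sum_{j=1}^n\frac{b_j}{z+j/n}.$$

Every numerator factor in a residue is at most 4 in absolute value. Each of the two denominator products has the form $\prod_{i\ne l}|i-l|/n\ge(2\mathrm e)^{-n}$. Hence $\sum_j|b_j|\le1000^n\Delta\le1/20$.

In alternative $l$, a chosen real item has a Bernoulli reward with mean $\frac12+\sum_jb_j\exp(-jT/n)$. By Lemma 3.3, the mean reward given that $a_i$ is chosen is $\frac12+z_iF_l(z_i)$. This equals $\frac12$ unless $i=l$. The assortment $\{a_0,a_l\}$ gains $\Delta$, and its KL divergence is at most $4z_l\Delta^2\le n/(8K)$. The regret is at least $\sqrt{nK}/80$. ∎

**Proof of (c).** Let $\phi=0$. Let $\varsigma_b=1$ if $\epsilon_b$ is below its median, and $\varsigma_b=-1$ otherwise. Put $\Delta=\frac18\sqrt{nM/K}\le2^{-M}$.

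Each set $U$ of $M-1$ real items defines an alternative, in which the outside option has a Bernoulli reward with mean

$$\tfrac12+2^{M-1}\Delta\prod_{b\in U}\varsigma_b.$$

If some $b\in U$ is not offered, then $\varsigma_b$ is a fair sign independent of the choice and of the other signs. The observation then has its null law. For $A=U\cup\{a_0\}$, conditioning on the quantile $t$ of $\epsilon_{a_0}$ gives

$$\mathbb E\Big[\mathbf 1\{a_0\text{ is chosen}\}\prod_{b\in U}\varsigma_b\Big]=\int_0^1\min\{t,1-t\}^{M-1}dt=\frac{2^{1-M}}M.$$

So $a_0$, which is chosen with probability $1/M$, has conditional mean reward $\frac12+\Delta$. This assortment gains $\Delta/M$, and its KL divergence is at most $4\Delta^2/M\le n/(8K)$. The regret is at least $\Delta K/(4M)=\frac1{32}\sqrt{nK/M}$. ∎
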